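# Tight bounds on the backward error of the truncated SPIKE algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated SPIKE algorithm solves a banded system in parallel when the matrix is strictly diagonally dominant by rows. Mikkelsen and Manguoglu bounded its truncation error sharply and observed that it is about as accurate as LAPACK. We prove that it is not backward stable, even when the truncation error is zero. Let the matrix have unit diagonal, fixed bandwidth, and degree of diagonal dominance $d$. Put $\kappa=d/(d-1)$ and let $u$ be the unit roundoff. If $\kappa$ is large, $\kappa u$ is small, and there are at least three sufficiently long partitions, then the worst-case normwise backward error has order exactly $\kappa u$. For symmetric matrices it has order exactly $\sqrt\kappa\,u$, and every symmetric tridiagonal Toeplitz matrix in this range attains that order for some right-hand side. The lower bounds hold in binary round-to-nearest arithmetic, with or without fused multiply-add. Under the same assumptions, a different final stage has backward error $O(u)$. It uses the same messages and the same number of sweeps, and it stores one more triangular factor.

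## 1. Introduction

Let $A$ be a real $n$ by $n$ matrix whose rows have been scaled so that $a_{ii}=1$. It is strictly diagonally dominant by rows when

$$\epsilon=\|A-I\|<1. \tag{1.1}$$

Norms without a subscript are infinity norms. The degree of diagonal dominance is $d=1/\epsilon$, and we write

$$\delta=1-\epsilon,\qquad \kappa=\frac1\delta=\frac d{d-1}.$$

Then $1\le\|A\|<2$ and $\|A^{-1}\|\le\kappa$. The backward error of an approximate solution $y$ of $Ax=f$ is

$$\beta(y)=\frac{\|f-Ay\|}{\|A\|\,\|y\|}. \tag{1.2}$$

This is the least value of $\|\Delta A\|/\|A\|$ for which $(A+\Delta A)y=f$ [4, Theorem 7.1]. For a banded matrix satisfying (1.1) with $\kappa u$ small, Gaussian elimination gives $\beta=O(u)$. We ask whether the same is true of the truncated SPIKE algorithm.

We show that it is not, and we determine the loss up to factors that depend only on the bandwidth. When $\kappa$ is large, $\kappa u$ is small, and there are at least three long partitions, the worst case is as follows (Corollaries 4.4 and 5.5).

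| Final stage | Matrices | Backward error |
|---|---|---|
| original | general | $\Theta(\kappa u)$ |
| original | symmetric | $\Theta(\sqrt\kappa\,u)$ |
| modified | general | $O(u)$ |

Section 2 describes the algorithm and the modified final stage. Section 3 estimates the quantity that governs the backward error, and section 4 proves the upper bounds. Section 5 proves the lower bounds, which come from two independent causes. One is the use of both an LU and a UL factorization of the same block. The other is the second solve with each block.

The SPIKE algorithms go back to Sameh and Kuck [9]. Sun, Zhang, and Ni [11] truncated the reduced system in the tridiagonal case, and the algorithm studied here is due to Polizzi and Sameh [8]. Later variants are described by Spring, Polizzi, and Sameh [10].

The closest earlier work is that of Mikkelsen and Manguoglu [7]. They proved a tight bound on the truncation error, and they bounded the rounding errors of the individual stages by quantities of order $\kappa^2u$. Those bounds assume that an estimate for the exact triangular factors also holds for the computed ones, and they are not combined into an a priori bound for the solution. Mikkelsen and Kågström [6] obtained a tight truncation bound for incomplete cyclic reduction. Upper bounds on rounding errors were given by Amodio and Mazzia [1] for cyclic reduction and by Yalamov and Pavlov [12] for Wang's partition method. We know of no earlier lower bound on the rounding errors of the truncated SPIKE algorithm. Our second construction uses the dead band of a rounded recurrence, an effect long known in digital filtering [2].

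Let $D$ be the block diagonal part of $A$. The analysis in [7] concerns the SPIKE matrix $D^{-1}A$, whose norm is less than 2. Our bounds depend on the quotient taken in the other order,

$$\Gamma=\|AD^{-1}\|. \tag{1.3}$$

Higham and Pothen [5] found a scalar with a similar role for the partitioned inverse method for triangular systems.

## 2. The algorithm

Let $A$ satisfy (1.1) and let $a_{ij}=0$ for $|i-j|>k$. Divide the indices into $p\ge2$ consecutive partitions of size $\mu\ge2k$, and put $q=\lfloor\mu/k\rfloor$. Write

$$A=D+N,\qquad D=\operatorname{diag}(A_1,\dots,A_p).$$

The superscripts $(t)$ and $(b)$ select the top and bottom $k$ rows of a partition. There are $k$ by $k$ matrices $B_i$ and $C_i$ such that

$$(Nx)_i=\begin{bmatrix}C_i\\0\end{bmatrix}x_{i-1}^{(b)}+\begin{bmatrix}0\\B_i\end{bmatrix}x_{i+1}^{(t)}.$$

Terms that refer to partition $0$ or $p+1$ are omitted. Interface $i$ consists of the indices of $x_i^{(b)}$ and $x_{i+1}^{(t)}$. Let $P$ be the coordinate projection onto the union of the $p-1$ interfaces, so that $N=NP$. The spikes are

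$$V_i=A_i^{-1}\begin{bmatrix}0\\B_i\end{bmatrix},\qquad W_i=A_i^{-1}\begin{bmatrix}C_i\\0\end{bmatrix}.$$

We have $\|D^{-1}\|\le\kappa$, and by [7, Theorems 3.3 and 3.7],

$$\|D^{-1}N\|\le\epsilon,\qquad \|V_i^{(t)}\|,\ \|W_i^{(b)}\|\le\epsilon^q. \tag{2.1}$$

The algorithm of [7, 8] discards $V_i^{(t)}$ and $W_i^{(b)}$. It uses no pivoting and has four stages.

*Stage 1.* Factor $A_i=L_iU_i=U_i'L_i'$, where $L_i$ is unit lower triangular and $U_i'$ is unit upper triangular.

*Stage 2.* Solve $A_ig_i=f_i$ with the LU factors. Compute $V_i^{(b)}$ by substitution with the trailing $k$ by $k$ blocks of $L_i$ and $U_i$. Compute $W_i^{(t)}$ in the same way from the leading blocks of $U_i'$ and $L_i'$.

*Stage 3.* At each interface use Gaussian elimination to solve

$$\begin{bmatrix}I&V_i^{(b)}\\W_{i+1}^{(t)}&I\end{bmatrix}\begin{bmatrix}\xi_i^{(b)}\\\xi_{i+1}^{(t)}\end{bmatrix}=\begin{bmatrix}g_i^{(b)}\\g_{i+1}^{(t)}\end{bmatrix}. \tag{2.2}$$

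The other components of $\xi\in\mathbb R^n$ are zero.

*Stage 4.* Form $h_i=f_i-(N\xi)_i$ and solve $A_iy_i=h_i$ with the LU factors. Return $y$.

We also study the following replacement for the last stage.

*Stage 4′.* Set $v_i^{(b)}=V_i^{(b)}\xi_{i+1}^{(t)}$, and obtain the rest of $v_i$ by back substitution in the first $\mu-k$ equations of $U_iv_i=0$. Set $w_i^{(t)}=W_i^{(t)}\xi_{i-1}^{(b)}$, and obtain the rest of $w_i$ by forward substitution in the last $\mu-k$ equations of $L_i'w_i=0$. Return $z=g-v-w$.

In exact arithmetic $v_i=V_i\xi_{i+1}^{(t)}$ and $w_i=W_i\xi_{i-1}^{(b)}$, so $z=y$. Thus Stage 4′ evaluates the classical retrieval formula of the SPIKE algorithms without forming the spikes. Like Stage 4, it makes two triangular sweeps, and it needs the same messages. It costs about $4k+2$ operations per row instead of $4k+1$. The factor $L_i'$ from Stage 1 must be kept.

## 3. The matrix $AD^{-1}$

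The diagonal blocks of $ND^{-1}$ vanish, so $\Gamma=1+\|ND^{-1}\|$.

**Theorem 3.1.** *We have $\Gamma\le\kappa$. If $A$ is symmetric, then also $\Gamma\le1+2k\sqrt\kappa$.*

*Proof.* First, $\Gamma\le1+\epsilon\kappa=\kappa$.

Let $A$ be symmetric, with $\epsilon>0$. Then $\Gamma-1$ is the largest column sum of $|D^{-1}N|$, and each nonzero column belongs to a single spike. We treat $V_i$; reversing the indices gives $W_i$. The argument is the Dirichlet principle for electric networks [3].

Let $\mathbf 1$ be the vector of ones, and put

$$F=|A_i-I|,\qquad a=\begin{bmatrix}0\\|B_i|\end{bmatrix}\mathbf 1,\qquad M=\operatorname{diag}(\delta\mathbf 1+F\mathbf 1+a)-F.$$

The matrix $M$ is a symmetric positive definite M-matrix whose diagonal entries are at most 1. The equation for $V_i$ gives $(I-F)|V_i|\mathbf 1\le a$. Hence $M|V_i|\mathbf 1\le a$, and so $|V_i|\mathbf 1\le M^{-1}a$. Consider

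$$Q(\varphi)=\varphi^TM\varphi-2a^T\varphi+a^T\mathbf 1=\delta\sum_j\varphi_j^2+\sum_{j<l}F_{jl}(\varphi_j-\varphi_l)^2+\sum_ja_j(1-\varphi_j)^2.$$

Since $M\mathbf 1=\delta\mathbf 1+a$,

$$\min Q=a^T\mathbf 1-a^TM^{-1}a=\delta\,\mathbf 1^TM^{-1}a\ge\delta\,\mathbf 1^T|V_i|\mathbf 1.$$

Take $\varphi_j=\max\{0,\,1-(\mu+1-j)/(k\sqrt\kappa)\}$. At most $k\sqrt\kappa$ components are positive. In the last two sums of $Q$, every square with a nonzero coefficient is at most $\delta$. Each nonzero term of these sums can be assigned to a row $j$ with $\varphi_j>0$, and the coefficients in one row add up to less than 1. Thus $Q(\varphi)\le2\delta k\sqrt\kappa$, and the entries of $|V_i|$ add up to at most $2k\sqrt\kappa$. ∎

Now consider the tridiagonal Toeplitz matrices

$$a_{j,j-1}=-c,\quad a_{jj}=1,\quad a_{j,j+1}=-b,\qquad 0\le b\le c,\quad 0<b+c=\epsilon<1. \tag{3.1}$$

The function $\psi(s)=c/s+bs$ is convex for $s>0$, and $\psi(1)=\epsilon$. Define

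$$\theta=1-\lambda,\qquad\text{where }\psi(\lambda)=1,\quad 0<\lambda<1. \tag{3.2}$$

**Lemma 3.2.** *For the matrices (3.1), $\Gamma\le1/\theta$ and $\delta\le\theta$. If $b=0$, then $\theta=\delta$. If $b=c$, then $\sqrt\delta\le\theta\le\sqrt{2\delta}$.*

*Proof.* The statements about $\theta$ follow from

$$\delta=\psi(\lambda)-\psi(1)=\theta\,(c/\lambda-b),\qquad c/\lambda=1-b\lambda\in[\tfrac12,1]. \tag{3.3}$$

The exact pivots of $A_i$ are $d_1=1$ and $d_j=1-bc/d_{j-1}$. By induction $d_j\ge c/\lambda$. Therefore

$$c\,(A_i^{-1})_{\mu j}=\prod_{l=j}^{\mu}\frac c{d_l}\le\lambda^{\mu-j+1},$$

and these nonnegative numbers add up to at most $\lambda/\theta$. Reversing the indices exchanges $b$ and $c$ and leaves the pivots unchanged. Hence the numbers $b\,(A_i^{-1})_{1j}$ also add up to at most $\lambda/\theta$. Every nonzero row of $ND^{-1}$ is, up to sign, of one of these two kinds, so $\Gamma\le1+\lambda/\theta=1/\theta$. ∎

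## 4. Error analysis

We use binary arithmetic with rounding to nearest, ties to even, and no underflow or overflow. The rounding function $\mathrm{fl}$ is odd and nondecreasing, and the floating-point numbers in $[\frac12,1]$ are the multiples of $u$. The entries of $A$ and $f$ are floating-point numbers, and hats denote computed quantities.

Sums may be taken in any order. A multiply-add may be fused or not. A quotient may be computed by division or by multiplication with a rounded reciprocal. These choices do not depend on the data, and both factorizations use the same formulas at every step.

Put $\gamma_j=ju/(1-ju)$. Throughout this section

$$\eta=100k^2u,\qquad \kappa\eta\le\tfrac1{100}. \tag{4.1}$$

We use the standard bounds for a matrix $G$ with at most $2k-1$ diagonals on either side of the main one [4, Lemma 8.4 and Theorems 8.5, 9.3, 9.4], allowing one extra rounding for reciprocals. Each equation of a triangular substitution holds exactly after relative changes of at most $\gamma_{3k}$ in its coefficients. The computed factors of $G$ and the computed solution of $GY=H$ satisfy

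$$|\hat L\hat U-G|\le\gamma_{3k}|\hat L||\hat U|,\qquad |G\hat Y-H|\le\gamma_{9k}|\hat L||\hat U||\hat Y|. \tag{4.2}$$

The first inequality holds in row $i$ as soon as the first $i-1$ pivots are nonzero.

We begin by applying the classical argument for the growth factor of a diagonally dominant matrix to the computed factors.

**Lemma 4.1.** *Let $G$ have the bandwidth just stated and unit diagonal, and let $\|G-I\|\le\epsilon'\le\epsilon+\eta$. Then Gaussian elimination runs to completion, and*

$$\||\hat L||\hat U|\|\le9k,\qquad\|\hat L\hat U-G\|\le0.3\eta,\qquad\|G\hat Y-H\|\le\eta\|\hat Y\|.$$

*Moreover, $\sum_{j>i}|\hat u_{ij}|\le(\epsilon'+0.7\eta)|\hat u_{ii}|$ for every $i$.*

*Proof.* We use induction on the rows. Let $\hat u_j$ be row $j$ of $\hat U$, and suppose that the bounds on the factors hold in the rows before $i$. Put $r_j=\sum_{l=j}^i\hat l_{il}\hat u_l$. Then $r_1$ is row $i$ of $\hat L\hat U$, and $r_i=\hat u_i$.

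Passing from $r_j$ to $r_{j+1}$ removes the entry $\hat l_{ij}\hat u_{jj}$. Since $\hat u_j$ is dominant, the other entries change by at most $|\hat l_{ij}\hat u_{jj}|$ in total. Hence $\|r_j\|_1$ is nonincreasing, and

$$|\hat l_{ij}|\,\|\hat u_j\|_1\le2|\hat l_{ij}\hat u_{jj}|\le2\|r_1\|_1\qquad(j<i).$$

At most $2k-1$ of these multipliers are nonzero. The $i$th row sum $\rho$ of $|\hat L||\hat U|$ therefore satisfies

$$\rho\le(4k-1)\|r_1\|_1\le4k(2+\gamma_{3k}\rho).$$

By (4.1), $\rho\le9k$ and $\gamma_{3k}\rho\le0.3\eta$. In each of the first $i$ rows of $\hat L\hat U$, the ratio of the absolute off-diagonal sum to the diagonal entry is thus at most

$$\frac{\epsilon'+0.3\eta}{1-0.3\eta}\le\epsilon'+0.7\eta<1.$$

By [7, Lemma 3.1], exact elimination on a strictly dominant rectangular matrix preserves strict dominance and does not increase the largest such ratio. This gives the claim for $\hat u_i$, including $\hat u_{ii}\ne0$, and completes the induction. The residual bound follows from (4.2), since $9k\gamma_{9k}\le\eta$. ∎

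In particular, Gaussian elimination applied to $A$ itself has backward error at most $\eta$.

**Lemma 4.2.** *We have $\|\hat V_i^{(b)}\|\le\epsilon+\eta$. Let $\hat v$ be computed as in Stage 4′, with a floating-point vector $a$ in place of $\xi_{i+1}^{(t)}$. Then*

$$\|\hat v\|\le\|a\|,\qquad\|\hat v^{(t)}\|\le(\epsilon+2\eta)^q\|a\|,$$

$$\|\hat v^{(b)}-\hat V_i^{(b)}a\|\le\eta\|a\|,\qquad\left\|A_i\hat v-\begin{bmatrix}0\\B_ia\end{bmatrix}\right\|\le2\eta\|a\|.$$

*The corresponding statements hold for $\hat W_i^{(t)}$ and $\hat w$, with top and bottom exchanged.*

*Proof.* Imagine that the substitution in Stage 2 is continued to produce a full spike $\hat V_i$, and put $\nu=\|\hat V_i\|$. By Lemma 4.1,

$$\hat V_i=(I-A_i)\hat V_i+\begin{bmatrix}0\\B_i\end{bmatrix}+E,\qquad\|E\|\le\eta\nu.$$

Taking absolute row sums gives $\nu\le\epsilon\max\{\nu,1\}+\eta\nu$. Since $\epsilon+\eta<1$, this forces $\nu\le1$ and then $\nu\le\epsilon+\eta$.

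The product $\hat V_i^{(b)}a$ is computed with an error of at most $\gamma_k\|a\|$, so $\|\hat v^{(b)}\|\le(\epsilon+2\eta)\|a\|$. For $j\le\mu-k$, the dominance of $\hat U_i$ gives

$$|\hat v_j|\le(\epsilon+0.7\eta)\frac{1+\gamma_{3k}}{1-\gamma_{3k}}\max_{j<l\le j+k}|\hat v_l|\le(\epsilon+2\eta)\max_{j<l\le j+k}|\hat v_l|.$$

Thus $|\hat v_j|\le(\epsilon+2\eta)^{\lceil(\mu+1-j)/k\rceil}\|a\|$, and the exponent is at least $q$ when $j\le k$.

Split the computed factors after row and column $\mu-k$. Then

$$A_i\hat v-\begin{bmatrix}0\\B_ia\end{bmatrix}=(A_i-\hat L\hat U)\hat v+\begin{bmatrix}\hat L_{11}\\\hat L_{21}\end{bmatrix}\begin{bmatrix}\hat U_{11}&\hat U_{12}\end{bmatrix}\hat v+\begin{bmatrix}0\\ \hat L_{22}\hat U_{22}(\hat v^{(b)}-\hat V_i^{(b)}a)+(\hat L_{22}\hat U_{22}\hat V_i^{(b)}-B_i)a\end{bmatrix}.$$

The four terms are the errors of the factorization, the sweep, the product, and the two substitutions of Stage 2. Their norms add up to at most $9k(\gamma_{3k}+\gamma_{3k}+\gamma_k+\gamma_{6k})\|a\|\le2\eta\|a\|$. Reversing the indices proves the statements for $\hat w$. ∎

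Let $\tau\ge0$ be the least number such that $\|\hat v^{(t)}\|\le\tau\|a\|$ and $\|\hat w^{(b)}\|\le\tau\|a\|$ for all $a$ and all partitions $1<i<p$. This is the floating-point counterpart of the truncation error of [7], and it does not depend on $f$. We have

$$\tau\le(\epsilon+2\eta)^q,\qquad\text{and }\tau=0\text{ if }p=2. \tag{4.3}$$

**Theorem 4.3.** *Let $f\ne0$, put $\omega=\eta+\tau$, and assume $\kappa\omega\le1/100$. Then both versions of the algorithm run to completion, and*

$$\|\hat\xi-Px\|\le13\kappa\omega\|x\|,\qquad\|\hat y-x\|\le20\kappa\omega\|x\|, \tag{4.4}$$

$$\beta(\hat y)\le25(\Gamma\eta+\tau),\qquad\beta(\hat z)\le13(\eta+\tau). \tag{4.5}$$

*Proof.* Write $X=\|x\|$.

*Stages 1 and 2.* Lemma 4.1 applies to both factorizations. By (2.1), $g=D^{-1}Ax$ has norm at most $2X$. Since $\|D\hat g-f\|\le\eta\|\hat g\|$, we have $\|\hat g\|\le2X+\kappa\eta\|\hat g\|$, and so $\|\hat g\|\le3X$.

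*Stage 3.* By Lemma 4.2, Lemma 4.1 applies to the computed matrices in (2.2). Each of these systems is solved with a residual of at most $\eta\|\hat\xi\|$.

*Stage 4′.* Let $\tilde z=\hat g-\hat v-\hat w$, with exact subtractions, and let $r=D\tilde z+N\hat\xi-f$. Lemma 4.2 gives

$$\|r\|\le3\eta X+4\eta\|\hat\xi\|.$$

At the bottom of partition $i<p$,

$$\tilde z_i^{(b)}-\hat\xi_i^{(b)}=\big(\hat g_i^{(b)}-\hat\xi_i^{(b)}-\hat V_i^{(b)}\hat\xi_{i+1}^{(t)}\big)+\big(\hat V_i^{(b)}\hat\xi_{i+1}^{(t)}-\hat v_i^{(b)}\big)-\hat w_i^{(b)}.$$

The tops are treated in the same way. Hence $\|P\tilde z-\hat\xi\|\le(2\eta+\tau)\|\hat\xi\|$. From $A\tilde z-f=r+N(P\tilde z-\hat\xi)$ we obtain

$$\|A\tilde z-f\|\le\omega(3X+6\|\hat\xi\|),\qquad\|\hat\xi-Px\|\le\kappa\omega(3X+8\|\hat\xi\|).$$

The second inequality implies $\|\hat\xi\|\le1.2X$. This proves the first part of (4.4), as well as

$$\|r\|\le7.8\eta X,\qquad\|A\tilde z-f\|\le10.2\omega X. \tag{4.6}$$

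The final subtractions give $\|\hat z-\tilde z\|\le5.4\gamma_2X$. Thus $\|A\hat z-f\|\le11\omega X$ and $\|\hat z\|\ge0.89X$, which proves the bound on $\beta(\hat z)$.

*Stage 4.* We compare $\hat y$ with $\tilde z$. The vector $f-N\hat\xi$ is formed with an error of at most $3.2\gamma_{k+1}X\le0.2\eta X$, and $\|D\hat y-\hat h\|\le\eta\|\hat y\|$. Hence

$$e=D(\hat y-\tilde z)=(D\hat y-\hat h)+(\hat h-f+N\hat\xi)-r$$

satisfies $\|e\|\le\eta\|\hat y\|+8\eta X$. By (4.6),

$$\|\hat y-x\|\le\kappa\|e\|+10.2\kappa\omega X.$$

It follows in turn that $\|\hat y\|\le1.2X$, that $\|e\|\le9.2\eta X$, that the second part of (4.4) holds, and that $\|\hat y\|\ge0.8X$. Finally,

$$A\hat y-f=(A\tilde z-f)+AD^{-1}e$$

has norm at most $20(\Gamma\eta+\tau)X$. This proves the bound on $\beta(\hat y)$. ∎

**Corollary 4.4.** *Assume $k^2\kappa u\le10^{-5}$, and assume that $p=2$ or $q\ge2\kappa\ln(1/u)$. Then, with absolute constants,*

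$$\frac{\|\hat y-x\|}{\|x\|}=O(k^2\kappa u),\qquad\beta(\hat y)=O(k^2\kappa u),\qquad\beta(\hat z)=O(k^2u).$$

*If $A$ is symmetric, then $\beta(\hat y)=O(k^3\sqrt\kappa\,u)$.*

*Proof.* By (4.3), $\tau\le u$. Apply Theorems 3.1 and 4.3. ∎

## 5. Examples

We now show that the dependence on $\kappa$ in Corollary 4.4 cannot be improved. The rounding errors below are those that the arithmetic actually commits; we choose only the data. We take $k=1$ until section 5.3.

### 5.1. The LU/UL strategy

Let $\kappa=1/\delta$ be a power of two and put $\alpha=1-2\delta$. Let $A$ agree with the identity except in rows and columns $\mu,\dots,\mu+3$, where it equals

$$\left[\begin{array}{c|ccc}1&-\frac12&0&0\\\hline-\delta&1&-\alpha&0\\0&-\alpha&1&-\frac u2\\0&0&-\frac12&1\end{array}\right]. \tag{5.1}$$

The lines separate the first two partitions. Let $f$ be the $\mu$th unit vector. The entry $-u/2$ is lost when the UL pivots are rounded, but it affects the solve with the LU factors.

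**Theorem 5.1.** *Let $p\ge2$, $\mu\ge4$, and $2^{12}\le\kappa\le1/u$. The matrix defined by (5.1) has $\epsilon=1-\delta$ and zero truncation error, and*

$$\frac{\|\hat y-x\|}{\|\hat y\|}\ge\beta(\hat y)\ge\frac{\kappa u}{300}.$$

*Proof.* The value of $\epsilon$ can be read off. All discarded parts of the spikes vanish, both exactly and as computed. The first inequality follows from (1.2). We label the four indices in (5.1) by $0,1,2,3$.

Let $\Delta$ be the computed value of $1-\alpha\cdot\alpha$. Since $1-4\delta\le\alpha^2\le1-3\delta$, and these bounds are floating-point numbers,

$$3\delta\le\Delta\le4\delta,\qquad|\Delta+\alpha^2-1|\le u.$$

The computed UL pivots at the indices $3,2,1$ are $1$, $\mathrm{fl}(1-u/4)=1$, and $\Delta$. Hence $\hat W_2^{(t)}=-\nu$, where $\nu=\mathrm{fl}(\delta/\Delta)$. Also $\hat V_1^{(b)}=-\frac12$ and $\hat g=f$.

Stage 3 obtains $\hat\xi_1$ by evaluating $\nu/(1-\nu/2)$ with at most three roundings. It then sets $\hat\xi_0=\mathrm{fl}(1+\hat\xi_1/2)\in[1,1.21]$. Put $H=\delta\hat\xi_0/\Delta$, so that $\hat\xi_0/4\le H\le\hat\xi_0/3$. From $\hat\xi_1(1-\nu/2)\le(1+\gamma_3)\nu$ we get

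$$\hat\xi_1\le(1+\gamma_3)\,\nu\,(1+\hat\xi_1/2)\le(1+6u)H. \tag{5.2}$$

Stage 4 gives $\hat y_0=\hat\xi_0$. The computed LU pivots at the indices $1,2,3$ are $1$, $\Delta$, and a number $\pi\in[0.9,1]$. The substitutions evaluate

$$t_1=\delta\hat\xi_0,\quad t_2=\alpha t_1,\quad t_3=\frac1{2\Delta}\,t_2,\qquad y_3=\frac{t_3}\pi,\quad y_2=\frac{t_2+uy_3/2}\Delta,\quad y_1=t_1+\alpha y_2.$$

All terms are positive, and each passes through at most ten roundings. In particular $\hat y_1,\hat y_2,\hat y_3<1$, so $\|\hat y\|=\hat\xi_0$. Using $\pi\le1$ and $\alpha^2u/(4\Delta)\ge\kappa u/16-u/4$, we find

$$\hat y_1\ge(1-10u)H\Big(\Delta+\alpha^2+\frac{\alpha^2u}{4\Delta}\Big)\ge H\Big(1+\frac{\kappa u}{16}-12u\Big).$$

Together with (5.2), this bounds the residual in row 0:

$$1-\hat y_0+\frac{\hat y_1}2\ge\frac{\hat y_1-\hat\xi_1}2-u\ge\hat\xi_0\Big(\frac\kappa{128}-4\Big)u.$$

Divide by $\|A\|\|\hat y\|\le2\hat\xi_0$ and use $\kappa\ge2^{12}$. ∎

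The smallest instance has order 8. Hence no bound $\beta(\hat y)\le C(n,k,p)\,u$ can hold with a constant independent of the precision. In double precision with $\kappa=2^{36}$, Theorem 5.1 gives $\beta(\hat y)>2.5\cdot10^{-8}$, while Theorem 4.3 gives $\beta(\hat z)<1.5\cdot10^{-13}$.

Since $\hat g_2=0$, the result is unchanged if Stage 4 is replaced by $y_i=g_i-A_i^{-1}(N\xi)_i$, evaluated with the LU factors.

### 5.2. Toeplitz matrices

The second cause of instability needs no special matrix, and it does not involve the UL factorization. In this subsection $A$ is any floating-point matrix of the form (3.1), and

$$\theta\le10^{-3},\qquad\kappa u\le10^{-5},\qquad p\ge3,\qquad\mu\ge4\theta^{-1}\ln(1/u). \tag{5.3}$$

Then $u\le10^{-5}\delta\le10^{-5}\theta$, $b<\frac12$, and $c\ge0.4995$.

Let $\pi_j$ and $-\ell_j$ be the computed pivots and multipliers in the LU factorization of $A_2$, with indices local to that partition. Choose an integer $J$ with $1/\theta\le J<1/\theta+2$ and $\mu-J$ even.

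**Lemma 5.2.** *We have $\tau\le u$, and $c\le\pi_j\le1$ and $\ell_j<1$ for all $j$. Moreover,*

$$\ell_j\ge1-4\theta\quad(j>J),\qquad\frac c{\pi_\mu}\ge1-4\theta,\qquad\ell_2\cdots\ell_J\ge\frac\delta{21\theta}.$$

*Proof.* We have $\pi_1=1$. If $\pi_{j-1}\ge c$, then $\pi_j\le1$ and

$$|\pi_j-(1-bc/\pi_{j-1})|\le\gamma_3/2+u\le3u. \tag{5.4}$$

Convexity gives $\psi(1-\theta/2)\le1-\delta/2$ and $\psi(1-2\theta)\ge1+\delta$.

First let $s=1-\theta/2$. Then $\pi_1\ge c/s$. If $\pi_{j-1}\ge c/s$, then $\pi_j\ge1-bs-3u\ge c/s$. Thus $c/\pi_j\le1-\theta/2$ for all $j$, and $\ell_j<1$. The UL pivots also satisfy (5.4), and hence the same bound. Each of the $\mu$ steps of either sweep in Stage 4′ therefore multiplies the modulus by at most $(1-\theta/2)(1+u)^3\le1-\theta/4$. It follows that $\tau\le(1-\theta/4)^\mu\le u$.

Next let $s=1-2\theta$ and $r=bs^2/c<1$, and put

$$\bar\pi_j=\frac cs\,\frac{1-r^{j+1}}{1-r^j}.$$

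Then $\bar\pi_1=\psi(s)$ and $\bar\pi_j=\psi(s)-bc/\bar\pi_{j-1}$. Since $\psi(s)\ge1+3u$, induction with (5.4) gives $\pi_j\le\bar\pi_j$. Consequently

$$\frac c{\pi_j}\ge(1-2\theta)\frac{1-r^j}{1-r^{j+1}},\qquad\ell_{j+1}\ge(1-3\theta)\frac{1-r^j}{1-r^{j+1}}.$$

The last fraction is at least $j/(j+1)$, which exceeds $1-\theta$ for $j\ge J$. This proves the two bounds by $1-4\theta$.

The product telescopes, so

$$\ell_2\cdots\ell_J\ge(1-3\theta)^{1/\theta+1}(1-r)\ge\frac{1-r}{21}.$$

By (3.3), $1-r\ge1-b\lambda/c=(\lambda/c)\,\delta/\theta\ge\delta/\theta$. ∎

We now define the right-hand side $\varphi\in\mathbb R^\mu$ of the second partition. Put

$$\zeta=u\Big\lfloor\frac1{32\theta}\Big\rfloor.$$

Call $j=J+1,J+3,\dots,\mu-1$ the *peaks*, and give them alternating signs $s_j=\pm1$. Set $\varphi_j=0$ for $j\le J$, and for each peak $j$ set

$$\varphi_j=s_j(1-\zeta),\qquad\varphi_{j+1}=-s_j(\ell_{j+1}-\zeta). \tag{5.5}$$

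These numbers are multiples of $u$ in $[-1,1]$, so they are floating-point numbers.

In exact arithmetic, forward substitution forgets its starting value at a geometric rate. With this right-hand side the computed substitution remembers the sign of that value, however long the partition is.

**Lemma 5.3.** *For $J<j<\mu$, let $t_j$ be the computed value of $\varphi_j+\ell_jt_{j-1}$. If $\sigma=\pm1$ and $\sigma t_J\ge\zeta$, then $\sigma(t_{\mu-1}-\varphi_{\mu-1})\ge\zeta$.*

*Proof.* Each computed step is a nondecreasing function of $t_{j-1}$, so it suffices to treat $t_J=\sigma\zeta$. We show by induction that $t_j=\varphi_j+\sigma\zeta$ at the peaks, and that $|t_j-\sigma\zeta|\le9\theta\zeta$ at the other indices. We use the fact that a real number rounds to $a$ if its distance from $a$ is less than $u/2$ and $a$ is a multiple of $u$ with $\frac12<|a|\le1$.

Let $j$ be a peak and suppose $|t_{j-1}-\sigma\zeta|\le9\theta\zeta$. The product $\ell_jt_{j-1}$, rounded or not, differs from $\sigma\zeta$ by at most

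$$9\theta\zeta+4\theta\zeta+u(1+9\theta)\zeta\le14\theta\zeta<u/2.$$

Hence $t_j=\varphi_j+\sigma\zeta$. This number equals $s_j(1-m\zeta)$, where $m=1-s_j\sigma\in\{0,2\}$.

The next product $\ell_{j+1}t_j$ differs from $a=s_j(\ell_{j+1}-m\zeta)$ by at most $8\theta\zeta\le u/4$, and $a+\varphi_{j+1}=\sigma\zeta$. If the product is rounded, it becomes $a$, and then $t_{j+1}=\sigma\zeta$. If the operation is fused, then $|t_{j+1}-\sigma\zeta|\le8\theta\zeta+u(1+8\theta)\zeta\le9\theta\zeta$. ∎

**Theorem 5.4.** *For every floating-point matrix (3.1) and every partitioning that satisfy (5.3),*

$$\frac u{500\,\theta}\le\sup_{f\ne0}\beta(\hat y)\le\frac{2600\,u}\theta,$$

*where $f$ ranges over floating-point vectors. The lower bound remains true if Stages 2 and 3 are replaced by any deterministic procedure, in any precision, that returns floating-point interface values $\hat\xi$ such that*

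*(a) $\|\hat\xi-Px\|\le\|x\|/50$, and*

*(b) the values on interfaces $2,\dots,p-1$ do not depend on the first block $f_1$.*

*Proof.* The upper bound follows from Theorem 4.3 and Lemmas 3.2 and 5.2. The original Stages 2 and 3 satisfy (b) by construction and (a) by (4.4). It remains to derive the lower bound from (a) and (b). We construct two right-hand sides that differ in one component and show that their residuals cannot both be small.

*The right-hand sides.* Let $t^*\in\mathbb R^\mu$ equal $\varphi$ at the peaks and vanish elsewhere. Put $x^*=\hat U_2^{-1}t^*$. Then $x^*_\mu=0$ and

$$x_j^*=\sum_{l\ge j}\frac{b^{\,l-j}}{\pi_j\cdots\pi_l}\,t_l^*.$$

The coefficients are nonincreasing in $l$, because $b\le c\le\pi_l$. The nonzero $t_l^*$ alternate in sign and have equal modulus. Hence $\|x^*\|\le1/c\le2.01$.

By (5.5), $\|\hat L_2t^*-\varphi\|\le4\theta\zeta\le u/8$. Lemma 4.1 gives $\|A_2-\hat L_2\hat U_2\|\le30u$, so $\|A_2x^*-\varphi\|\le61u$. Let $x^0\in\mathbb R^n$ equal $x^*$ on the second partition and vanish elsewhere.

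Let $\chi$ be column $\mu$ of $A^{-1}$, multiplied by a scalar. Every other row of $A\chi$ vanishes, so $|\chi_j|\le\epsilon\|\chi\|$ for $j\ne\mu$. We may therefore choose the scalar so that $\chi_\mu=\|\chi\|=1$. Define $f^\pm$ to equal $\varphi$ on the second partition, to have $\mu$th component $\mathrm{fl}\big((A(x^0\pm\chi))_\mu\big)$, and to vanish elsewhere. Then $\|f^\pm-A(x^0\pm\chi)\|\le61u$. The exact solutions satisfy

$$\|x^\pm-(x^0\pm\chi)\|\le61\kappa u\le10^{-3},\qquad\|x^\pm\|\le3.02.$$

By (a), $\pm\hat\xi_\mu^\pm\ge0.9$ and $\|\hat\xi^\pm\|\le3.1$. For either sign,

$$\hat y-x=-D^{-1}N(\hat\xi-Px)+D^{-1}(D\hat y-f+N\hat\xi).$$

By (2.1) and Lemma 4.1, this has norm at most $\|x\|/50+\kappa\eta(\|\hat y\|+\|x\|)$, where $\kappa\eta\le10^{-3}$. Thus $\|\hat y^\pm\|\le3.1$.

*The second partition.* In Stage 4 the forward substitution starts from $t_1^\pm=\mathrm{fl}(c\,\hat\xi_\mu^\pm)$. Up to index $J$ it performs only multiplications. By Lemma 5.2,

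$$\pm t_J^\pm\ge0.9c\,(1-u)^J\frac\delta{21\theta}\ge\frac\delta{50\theta}\ge\zeta.$$

Lemma 5.3 now gives $t_{\mu-1}^+-t_{\mu-1}^-\ge2\zeta$.

By (b), the last component $h$ of the modified right-hand side of this partition is the same in both runs, and $|h|\le2.6$. The number $\hat y_{2\mu}^\pm$ is the computed value of $(h+\ell_\mu t_{\mu-1}^\pm)/\pi_\mu$. There is at most one rounding in the product and there are at most three after it. Since $|\pi_\mu\hat y_{2\mu}^\pm|\le3.1$, it follows that $|\ell_\mu t_{\mu-1}^\pm|\le5.8$ and

$$|\pi_\mu\hat y_{2\mu}^\pm-h-\ell_\mu t_{\mu-1}^\pm|\le3.1\gamma_3+5.8u\le16u.$$

Using Lemma 5.2 once more, we obtain

$$c\,(\hat y_{2\mu}^+-\hat y_{2\mu}^-)\ge2(1-4\theta)^2\zeta-32u. \tag{5.6}$$

*The third partition.* By (b), Stage 4 receives identical data on this partition in the two runs, so it returns identical results. The two residuals in row $2\mu+1$ therefore differ by exactly the left side of (5.6). One of them has modulus at least

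$$(1-8\theta)\zeta-16u\ge\frac u{32\theta}-18u\ge\frac{0.013\,u}\theta.$$

Division by $\|A\|\|\hat y^\pm\|\le6.2$ completes the proof. ∎

By Lemma 3.2, the factor $1/\theta$ equals $\kappa$ when $b=0$, and it lies between $\sqrt{\kappa/2}$ and $\sqrt\kappa$ when $b=c$. The similarity by $\operatorname{diag}((-1)^j)$ changes only signs in the computation, so the theorem also holds when both off-diagonals change sign. It thus covers every symmetric tridiagonal Toeplitz matrix with unit diagonal in the range (5.3).

The second part of the theorem limits what a repair can achieve. As long as the interface values are computed from nearby data, computing them more accurately does not help. The final solves must change.

### 5.3. The worst case

**Corollary 5.5.** *Fix $k$. Let $2^{21}\le K\le10^{-5}/(k^2u)$, $p\ge3$, and $\mu=qk$ with $q\ge4K\ln(1/u)$. Consider all floating-point systems of section 2 with $\kappa\le K$ and $f\ne0$. Up to factors that depend only on $k$, the suprema of $\beta(\hat y)$ and of $\|\hat y-x\|/\|x\|$ both equal $Ku$. Over the symmetric matrices, the supremum of $\beta(\hat y)$ equals $\sqrt K\,u$ up to such factors.*

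*Proof.* Corollary 4.4 gives the upper bounds. Let $\kappa$ be the largest power of two not exceeding $K$.

For $k=1$, the general lower bounds follow from Theorem 5.1, since $\|\hat y\|\ge0.8\|x\|$ by (4.4). The symmetric lower bound follows from Theorem 5.4 with $b=c=(1-1/\kappa)/2$, for which $1/\kappa\le\theta\le\sqrt{2/\kappa}<10^{-3}$.

For general $k$, take these examples with partition size $q$. Replace $A$ by $A\otimes I_k$ and $f$ by $f\otimes e_1$. The algorithm then carries out the same computation on one residue class modulo $k$ and returns zero on the others. ∎

These results are consistent with the experiments of [7]. The residuals reported there are for $d\ge1.1$, that is, for $\kappa\le11$. The comparisons with ScaLAPACK measure forward errors, and for those (4.4) has the same order as the usual bound for Gaussian elimination.

## 6. Conclusion

For fixed bandwidth, small $\kappa u$, and long partitions, the stagewise estimates of order $\kappa^2u$ in [7] can be replaced by bounds of order $\kappa u$ for the whole truncated SPIKE algorithm, and by nothing smaller. For symmetric matrices the backward error improves to order $\sqrt\kappa\,u$, and again no further. The loss is not caused by truncation. It arises because the reduced system and the final solve commit different rounding errors in the same quantities. Stage 4′ continues the substitutions that produced the reduced system, and this restores a backward error of order $u$.

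All of these are worst-case statements, and we make no claim about typical right-hand sides. We have not determined the best dependence on $k$, or the analogue of Theorem 5.4 for $b>c$.

## References

[1] P. Amodio and F. Mazzia, *Backward error analysis of cyclic reduction for the solution of tridiagonal systems*, Math. Comp., 62 (1994), pp. 601–617.

[2] R. B. Blackman, *Linear Data-Smoothing and Prediction in Theory and Practice*, Addison-Wesley, Reading, MA, 1965.

[3] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*, Mathematical Association of America, Washington, DC, 1984.

[4] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

[5] N. J. Higham and A. Pothen, *Stability of the partitioned inverse method for parallel solution of sparse triangular systems*, SIAM J. Sci. Comput., 15 (1994), pp. 139–148.

[6] C. C. K. Mikkelsen and B. Kågström, *Incomplete cyclic reduction of banded and strictly diagonally dominant linear systems*, in Parallel Processing and Applied Mathematics, Springer, Berlin, 2012.

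[7] C. C. K. Mikkelsen and M. Manguoglu, *Analysis of the truncated SPIKE algorithm*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1500–1519.

[8] E. Polizzi and A. H. Sameh, *A parallel hybrid banded system solver: The SPIKE algorithm*, Parallel Comput., 32 (2006), pp. 177–194.

[9] A. H. Sameh and D. J. Kuck, *On stable parallel linear system solvers*, J. ACM, 25 (1978), pp. 81–91.

[10] B. S. Spring, E. Polizzi, and A. H. Sameh, *A feature complete SPIKE banded algorithm and solver*, arXiv:1811.03559, 2018.

[11] X.-H. Sun, H. Zhang, and L. M. Ni, *Efficient tridiagonal solvers on multicomputers*, IEEE Trans. Comput., 41 (1992), pp. 286–296.

[12] P. Yalamov and V. Pavlov, *On the stability of a partitioning algorithm for tridiagonal systems*, SIAM J. Matrix Anal. Appl., 20 (1999), pp. 159–181.
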